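# Inertial Proximal and Forward–Backward Methods in $L_p$: The Order of the Critical Inertia for $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, how much inertia the proximal point method with a constant step size tolerates in $L_p$, $2\le p<\infty$. If the inertial parameters lie in $[0,\frac1{100}\sqrt{(\log p)/p}\,]$, the iterates converge weakly for every $m$-accretive operator with a zero. No summability or monotonicity condition is needed. For every constant inertial parameter in $[25\sqrt{(\log p)/p},1)$, the method has a cycle for some Lipschitz, strongly accretive operator. The convergence theorem extends to forward–backward splitting with an inverse strongly accretive forward operator, with the bound multiplied by a factor depending on the step size. If the firmly nonexpansive mapping may change from step to step, the critical order for asymptotic regularity drops to $(\log p)/p$. For $1<p<2$ we prove weak convergence under a bound proportional to $p-1$, whose sharpness is left open.

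**Keywords:** inertial proximal point method; forward–backward splitting; accretive operator; Krasnoselskii–Mann iteration; $L_p$ spaces

## 1. Introduction

Let $E$ be a real Banach space, let $A:E\to E$ be inverse strongly accretive and let $B:E\to2^E$ be $m$-accretive. We study the problem

$$\text{find } z\in E \text{ with } 0\in Az+Bz. \tag{1}$$

With $J_r^B=(I+rB)^{-1}$, the relaxed inertial forward–backward method for (1) reads

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nJ^B_{r_n}(w_n-r_nAw_n). \tag{2}$$

Its basic case is the inertial proximal point method

$$x_{n+1}=J_r^B\big(x_n+\theta_n(x_n-x_{n-1})\big). \tag{3}$$

In a Hilbert space, Alvarez and Attouch [1] proved that (3) converges weakly if $B$ has a zero and $\{\theta_n\}$ is nonnegative and nondecreasing with supremum below $1/3$. This condition can be checked in advance, and it allows the inertia to stay constant. There are many Hilbert space results of the same kind for (2) and for the Krasnoselskii–Mann iteration [2–6].

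In uniformly convex and $q$-uniformly smooth spaces, Shehu and Gibali [7] obtain weak convergence by reducing $\theta_n$ during the run so that

$$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty. \tag{4}$$

See [8] for a Halpern-type method, and [9,10] for the theory without inertia. Under (4), the inertial term is a summable perturbation. This leaves open whether the theorem of Alvarez and Attouch has a counterpart in the spaces $L_p$ on which [7] tests its method, and how the admissible inertia depends on $p$.

Let $\Theta_p$ be the supremum of those $\theta\in[0,1)$ for which (3) converges weakly in $L_p[0,1]$ for every $m$-accretive $B$ with a zero, every $r>0$, every sequence $\{\theta_n\}\subset[0,\theta]$ and all starting points. Our main result is

$$\frac1{100}\sqrt{\frac{\log p}{p}}\ \le\ \Theta_p\ \le\ 25\sqrt{\frac{\log p}{p}},\qquad 2\le p<\infty. \tag{5}$$

The constants are not optimized, and the upper bound is informative only for large $p$. We also show that $\Theta_p\ge(p-1)/200$ for $1<p<2$, and we extend the convergence results to (2).

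The order in (5) is beyond the reach of the usual method of proof, which compares each iterate only with a solution. That method applies equally to a sequence of different mappings with a common fixed point. We show that two alternating linear firmly nonexpansive mappings can already produce a cycle when $3(\log p)/p\le\theta<1$. To reach the square root, we also compare the orbit with its own time shifts, at all lags up to about $1/\theta$.

Section 2 collects definitions and inequalities. Section 3 states the algorithm and proves convergence. Section 4 constructs the cycles, and Section 5 lists what remains open.

## 2. Preliminaries

From now on $1<p<\infty$, and $E$ is a closed subspace of a real space $L_p(\Omega)$. Thus $E$ is uniformly convex and $q$-uniformly smooth with $q=\min\{p,2\}$. Its generalized duality mappings are given by

$$\langle f,j_p(g)\rangle=\int_\Omega f\,|g|^{p-2}g,\qquad j_q(g)=\|g\|^{q-p}j_p(g),\qquad j_q(0)=0 .$$

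The *Bregman distance* of $\|\cdot\|^p$ is

$$D(f,g)=\|f\|^p-\|g\|^p-p\langle f-g,j_p(g)\rangle\ge0 .$$

It is convex in $f$.

An operator $B$ is *accretive* if $\langle u-v,j_p(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *strongly accretive* if $B-\kappa I$ is accretive for some $\kappa>0$. An accretive $B$ is *$m$-accretive* if $I+rB$ is onto for one, and hence every, $r>0$ [11]. A mapping $A$ is *$\alpha$-inverse strongly accretive* ($\alpha$-isa) of order $q$, where $\alpha>0$, if

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q .$$

There is a constant $k_q$ with $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+k_q\|y\|^q$ [12]. Hence, for an $\alpha$-isa mapping $A$,

$$I-r_0A\ \text{ is nonexpansive, where } r_0:=(\alpha q/k_q)^{1/(q-1)}. \tag{6}$$

We write $T_r^{A,B}=J_r^B(I-rA)$.

**Lemma 1** ([12,13])**.**

(i) *For bounded sequences in $E$, $D(f_n,g_n)\to0$ if and only if $\|f_n-g_n\|\to0$.*

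(ii) *For each $g\in E$, $D(g+h,g)=o(\|h\|)$ as $h\to0$.*

(iii) *If $T:E\to E$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2** ([9], Lemmas 3.1 and 3.2)**.** *Let $A$ be $\alpha$-isa of order $q$ and let $B$ be $m$-accretive. Then $\operatorname{Fix}(T_r^{A,B})=(A+B)^{-1}(0)$, and $\|x-T_s^{A,B}x\|\le2\|x-T_r^{A,B}x\|$ for $0<s\le r$.*

Let $0<\mu\le1$. We call $T:E\to E$ *$\mu$-firm* if, for all $x,y\in E$,

$$\|Tx-Ty\|^p\le\mu\langle x-y,j_p(Tx-Ty)\rangle+(1-\mu)\|x-y\|\,\|Tx-Ty\|^{p-1}. \tag{7}$$

Such a mapping is nonexpansive, and it is $\mu'$-firm for $0<\mu'\le\mu$. The $1$-firm mappings are Bruck's firmly nonexpansive mappings [14].

**Lemma 3.**

(i) *If $B$ is $m$-accretive, $r>0$ and $R$ is nonexpansive, then $J_r^B(\mu I+(1-\mu)R)$ is $\mu$-firm.*

(ii) *If $T$ is $\mu$-firm and $0<\lambda\le1$, then $(1-\lambda)I+\lambda T$ is $\mu$-firm.*

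(iii) *If $T$ is $\mu$-firm, then $\|Tx-Ty\|^p+\mu D(x-y,Tx-Ty)\le\|x-y\|^p$.*

**Proof.** In each part, write $a=x-y$ and $c=Tx-Ty$.

(i) For the mapping $T$ in question, accretivity gives $\|c\|^p\le\langle\mu a+(1-\mu)(Rx-Ry),j_p(c)\rangle$. This implies (7).

(ii) The function $\nu(s)=\|a+s(c-a)\|$ is convex, and (7) is equivalent to

$$\mu\,\nu'_-(1)\le(1-\mu)(\nu(0)-\nu(1)).$$

Both inequalities hold trivially when $c=0$. Relaxation replaces $\nu(s)$ by $\nu(\lambda s)$. The inequality is preserved because $\nu'_-(\lambda)\le\nu'_-(1)$ and $\lambda(\nu(0)-\nu(1))\le\nu(0)-\nu(\lambda)$.

(iii) Multiply (7) by $p$. Then use $p\langle a,j_p(c)\rangle=\|a\|^p+(p-1)\|c\|^p-D(a,c)$ and Young's inequality $p\|a\|\|c\|^{p-1}\le\|a\|^p+(p-1)\|c\|^p$. □

The next lemma is where the pointwise structure of $L_p$ is used.

**Lemma 4.** *Let $g,h,f_0,\dots,f_K\in E$, $0<\tau\le1$ and $0<\sigma\le\frac12$.*

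(i) *If $p\ge2$, then $\|f_K-f_0\|^p\le2^{p-1}K\sum_{k=1}^KD(f_{k-1},f_k)$.*

(ii) *If $p\ge2$, then*
$$D(g+\tau h,g)\le\tau e^{3p\sigma}D(g-h,g)+\frac{p^2\tau^2}2\Big(\frac{2\tau}\sigma\Big)^{p-2}\|h\|^p .$$

(iii) *If $p<2$, then $D(g+\tau h,g)\le\frac{12\tau}{p-1}D(g-h,g)$.*

**Proof.** By integration, it suffices to treat real numbers.

(i) Put $\widehat a=|a|^{p/2}\operatorname{sgn}a$. We claim that

$$|a-b|^p\le2^{p-2}(\widehat a-\widehat b)^2,\qquad(\widehat a-\widehat b)^2\le2D(a,b).$$

The first inequality follows from the superadditivity of $t^{p/2}$ when $ab\ge0$, and from its convexity when $ab<0$. The second is clear for $b=0$, so by homogeneity let $b=1$. If $a\ge0$, then

$$D(a,1)-(\widehat a-1)^2=2a^{p/2}-pa+p-2\ge0.$$

If $a<0$, then $(\widehat a-1)^2\le2(|a|^p+1)\le2D(a,1)$. This proves the claim. Now apply the Cauchy–Schwarz inequality to $\widehat f_K-\widehat f_0=\sum_k(\widehat f_k-\widehat f_{k-1})$.

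For (ii) and (iii), put $v=\tau h$, which we may assume is nonzero. Convexity gives $D(g-v,g)\le\tau D(g-h,g)$. Taylor's formula gives

$$D(g\pm v,g)=p(p-1)v^2\int_0^1(1-s)|g\pm sv|^{p-2}\,ds. \tag{8}$$

(ii) If $|v|\le\sigma|g|$, then for $0\le s\le1$,

$$|g+sv|\le\frac{1+\sigma}{1-\sigma}|g-sv|\le e^{3\sigma}|g-sv|.$$

Thus $D(g+v,g)\le e^{3p\sigma}D(g-v,g)$, which is bounded by the first term in (ii). Otherwise $|g+sv|\le2|v|/\sigma$, and (8) bounds $D(g+v,g)$ by the second term.

(iii) Let $H=|g|+|v|$. The integral in (8) with the minus sign is at least $H^{p-2}/2$. If $|v|\le|g|/2$, then $|g+sv|\ge H/3$, so the integral with the plus sign is at most $3H^{p-2}$. Otherwise $|v|\ge H/3$, and that integral is at most

$$|v|^{p-2}\int_{-1/2}^{1/2}|s|^{p-2}ds\le\frac6{p-1}H^{p-2}.$$

In both cases $D(g+v,g)\le\frac{12}{p-1}D(g-v,g)$. □

We shall also use the elementary bounds $\log p\le\sqrt p$ and $p^24^{2-p}\le4$ for $p\ge2$.

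## 3. The Algorithm

Let $T_n:E\to E$, $n\ge1$, be $\mu$-firm mappings with $F:=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. We work under one of the following conditions, each of which fixes a number $\theta$.

**(C1)** The mappings $T_n$ may vary with $n$, and
$$\theta=\frac{\mu(p-1)}{200}\quad\text{if }p<2,\qquad\theta=\frac{\mu\log p}{200\,p}\quad\text{if }p\ge2 .$$

**(C2)** We have $p\ge2$, $T_n=T$ for all $n$, and
$$\theta=\mu\vartheta,\qquad\vartheta:=\frac1{100}\sqrt{\frac{\log p}p}.$$

---

**Algorithm 1** Inertial iteration with an a priori bound.

1. Take $x_0,x_1\in E$ and put $n=1$.
2. Take any $\theta_n\in[0,\theta]$.
3. Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $x_{n+1}=T_nw_n$.
4. Increase $n$ by one and return to step 2.

---

**Remark 1.** The parameters $\theta_n$ may be constant, may oscillate, or may depend on the iterates. The analysis uses only the sequence of values actually chosen.

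### Convergence Analysis

Fix the sequence $\{\theta_n\}$. An *orbit from time $m$* is a sequence $y=\{y_n\}_{n\ge m-1}$ with $y_{n+1}=T_n(y_n+\theta_n(y_n-y_{n-1}))$ for $n\ge m$. Every point of $F$ is a constant orbit.

Put $s_n=\sum_{k\ge n}\theta_n\cdots\theta_k$. Since $\theta\le\mu/100$, we have $0\le s_n\le1$ and $s_n=\theta_n(1+s_{n+1})$. For a sequence $u$ in $E$, define

$$V_n(u)=\|u_n\|^p+s_n\big(\|u_n\|^p-\|u_{n-1}\|^p\big)+\frac\mu2D(u_{n-1},u_n).$$

For real sequences, induction gives

$$\varphi_n+s_n(\varphi_n-\varphi_{n-1})\le M\ \ (n>m)\quad\Longrightarrow\quad\varphi_n\le\max\{M,\varphi_m\}\ \ (n\ge m). \tag{9}$$

Finally, set

$$\gamma=0\ \text{ under (C1)},\qquad\gamma=2p^2\theta^2(128\vartheta)^{2-p}\ \text{ under (C2)}.$$

**Lemma 5.** *Assume (C1) or (C2), and let $u$ be the difference of two orbits from time $m$. Then, for $n\ge m$,*

$$V_{n+1}(u)+\frac\mu4D(u_{n-1},u_n)\le V_n(u)+\gamma\|u_n-u_{n-1}\|^p. \tag{10}$$

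**Proof.** Write

$$\varphi_n=\|u_n\|^p,\quad D_n=D(u_{n-1},u_n),\quad h=u_n-u_{n-1},\quad v=u_n+\theta_nh,\quad\Gamma=D(u_n+2\theta h,u_n).$$

Lemma 3(iii) and the definition of $D$ give

$$\varphi_{n+1}+\mu D(v,u_{n+1})\le\|v\|^p=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\theta_nD_n+D(v,u_n). \tag{11}$$

The point $v$ is the midpoint of $u_n$ and $v'=u_n+2\theta_nh$. By convexity,

$$D(v,u_n)\le\tfrac12D(v',u_n)\le\tfrac12\Gamma .$$

The function $f\mapsto D(f,u_{n+1})-D(f,u_n)$ is affine, so

$$D(v,u_{n+1})-D(v,u_n)=\tfrac12D_{n+1}+\tfrac12\big(D(v',u_{n+1})-D(v',u_n)\big)\ge\tfrac12D_{n+1}-\tfrac12\Gamma .$$

These two estimates yield $D(v,u_n)-\mu D(v,u_{n+1})\le\frac12\Gamma-\frac\mu2D_{n+1}$. Hence (11) implies

$$\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+\theta D_n+\tfrac12\Gamma-\tfrac\mu2D_{n+1}.$$

Multiplying by $1+s_{n+1}\in[1,2]$, we obtain

$$V_{n+1}(u)\le V_n(u)-\Big(\frac\mu2-2\theta\Big)D_n+\Gamma .$$

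Since $2\theta\le\mu/8$, it remains to show that $\Gamma\le\frac\mu8D_n+\gamma\|h\|^p$. We apply Lemma 4 with $g=u_n$ and $\tau=2\theta$.

*Under (C1) with $p<2$,* part (iii) gives $\Gamma\le\frac{24}{200}\mu D_n$.

*Under (C1) with $p\ge2$,* use part (ii) with $\sigma=16\tau$. Then $\tau e^{3p\sigma}\le\tau\sqrt p\le\mu/100$. Part (i) gives $\|h\|^p\le2^{p-1}D_n$. Thus the second term in part (ii) is at most $p^24^{2-p}\tau^2D_n\le4\tau^2D_n\le\frac\mu{100}D_n$.

*Under (C2),* use part (ii) with $\sigma=512\vartheta^2\le\frac12$. Then

$$\tau e^{3p\sigma}\le2\mu\vartheta p^{1/4}\le\mu/50 .$$

Also $2\tau/\sigma\le(128\vartheta)^{-1}$, so the second term is at most $\gamma\|h\|^p$. □

Under (C2), the last term in (10) need not be small compared with $D(u_{n-1},u_n)$ at a given step. The next lemma absorbs it after summation along an orbit.

**Lemma 6.** *Assume (C1) or (C2). There are an integer $K\ge1$ and a constant $C\ge0$, depending only on $p$ and $\mu$, such that every orbit $y$ from time $m$ satisfies*

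$$2^p\gamma\sum_{n=m}^N\|y_n-y_{n-1}\|^p\le\frac\mu4\sum_{n=m}^ND(y_{n-1}-z,y_n-z)+C\Delta_m(y)^p \tag{12}$$

*for all $z\in E$ and $N\ge m$, where $\Delta_m(y)=\max_{m\le n<m+K}\|y_n-y_{n-1}\|$.*

**Proof.** Under (C1), take $K=1$ and $C=0$. Assume (C2) and take $K=\lceil1/(2\vartheta)\rceil$. After shifting the index, we may suppose that $m=1$. Write

$$\Delta=\Delta_1(y),\qquad d_{n,l}=\|y_n-y_l\|,\qquad\delta_n=d_{n,n-1}.$$

Let $n>l\ge2$ with $d_{n,l}>0$, and let $j$ be the norm-one functional with $\langle y_n-y_l,j\rangle=d_{n,l}$. Both $y_n$ and $y_l$ are values of the same mapping $T$, so (7) gives

$$d_{n,l}\le\mu\langle y_{n-1}-y_{l-1},j\rangle+(1-\mu)d_{n-1,l-1}+\theta(\delta_{n-1}+\delta_{l-1}).$$

Since $y_{n-1}-y_{l-1}=(y_{n-1}-y_l)+(y_n-y_{l-1})-(y_n-y_l)$, it follows that

$$(1+\mu)d_{n,l}\le\mu(d_{n-1,l}+d_{n,l-1})+(1-\mu)d_{n-1,l-1}+\theta(\delta_{n-1}+\delta_{l-1}). \tag{13}$$

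This also holds when $d_{n,l}=0$.

Define

$$M_k=\Big(\sum_{l=0}^{N-k}d_{l+k,l}^{\,p}\Big)^{1/p},$$

with empty sums equal to zero. Then $M_0=0$ and $M_1^p=\sum_{n=1}^N\delta_n^p$. Let $1\le k<K$. The distances $d_{l+k,l}$ with $l=0,1$ are at most $K\Delta$. For the other terms, use (13) with $n=l+k$. Minkowski's inequality gives

$$(1+\mu)M_k\le\mu(M_{k-1}+M_{k+1})+(1-\mu)M_k+2\theta M_1+4K\Delta .$$

Thus $k\mapsto M_k$ is almost convex:

$$M_{k+1}-2M_k+M_{k-1}\ge-2\vartheta M_1-4K\Delta/\mu .$$

Summing twice, and using $(K-1)\vartheta\le\frac12$, we get

$$\frac{M_K}K\ge M_1-\frac{K-1}2\Big(2\vartheta M_1+\frac{4K\Delta}\mu\Big)\ge\frac{M_1}2-\frac{2K^2\Delta}\mu. \tag{14}$$

Let $\Sigma=\sum_{n=1}^ND(y_{n-1}-z,y_n-z)$. Apply Lemma 4(i) to each block $y_l-z,\dots,y_{l+K}-z$. Each term of $\Sigma$ occurs in at most $K$ blocks, so $M_K^p\le2^{p-1}K^2\Sigma$. By (14) and $1/K\le2\vartheta$,

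$$M_1^p\le2^{p-1}\Big(\frac2K\Big)^pM_K^p+C'\Delta^p\le16(16\vartheta)^{p-2}\Sigma+C'\Delta^p,$$

where $C'=2^{p-1}(4K^2/\mu)^p$. Finally,

$$2^p\gamma\cdot16(16\vartheta)^{p-2}=128\,p^24^{2-p}\theta^2\le512\,\theta^2\le\frac\mu4 .$$

This proves (12) with $C=2^p\gamma C'$. □

**Theorem 1.** *Assume (C1) or (C2), and let $\{x_n\}$ be generated by Algorithm 1. Then:*

(i) *$\lim_n\|x_n-z\|$ exists for each $z\in F$, $x_n-x_{n-1}\to0$, and $x_n-T_nx_n\to0$;*

(ii) *at most one weak cluster point of $\{x_n\}$ belongs to $F$;*

(iii) *if $T_n=T$ for all $n$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** Let $y$ be an orbit from time $m$ and let $z\in F$. Sum (10) for $u=y-z$ and use (12). Since $2^p-1\ge2^{p-1}$, we obtain

$$V_{N+1}(y-z)+2^{p-1}\gamma\sum_{n=m}^N\|y_n-y_{n-1}\|^p\le V_m(y-z)+C\Delta_m(y)^p,\qquad N\ge m. \tag{15}$$

(i) Take $y=x$ and $m=1$. By (15) and (9), $\{x_n\}$ is bounded. Hence $V_n(x-z)$ is bounded below, and (15) gives

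$$\sum_n\gamma\|x_n-x_{n-1}\|^p<\infty. \tag{16}$$

By (10), $V_n(x-z)$ converges and $\sum_nD(x_{n-1}-z,x_n-z)<\infty$. Lemma 1(i) gives $x_n-x_{n-1}\to0$. Therefore $V_n(x-z)-\|x_n-z\|^p\to0$, so $\|x_n-z\|$ converges. Also,

$$\|x_n-T_nx_n\|\le\|x_n-x_{n+1}\|+\theta\|x_n-x_{n-1}\|\to0 .$$

(ii) Suppose that some weak cluster point belongs to $F$. After a translation, we may assume that it is $0$. Put $R=\lim_n\|x_n\|$. Fix $t\in(0,\frac12]$ and define

$$\omega=\Big(\frac t{1-t}\Big)^{p-1}\le1,\qquad\Phi(f,g)=\|f\|^p+\omega\|g-f\|^p .$$

Expand the two terms of $\Phi$ about $tg$ and $(1-t)g$. The linear parts cancel, leaving

$$\Phi(f,g)=t^{p-1}\|g\|^p+D(f,tg)+\omega D\big(g-f,(1-t)g\big). \tag{17}$$

Let $y^m$ be the orbit from time $m$ with $y^m_{m-1}=tx_{m-1}$ and $y^m_m=tx_m$. We claim that

$$\sup_{n\ge m}\|y^m_n-tx_n\|\to0\quad\text{as }m\to\infty. \tag{18}$$

We first show that $y^m_{m+l}-tx_{m+l}\to0$ for each fixed $l\ge-1$. This is trivial for $l=-1,0$. Suppose it holds for $l-1$ and $l$. Put $n=m+l$ and $v^m=y^m_n+\theta_n(y^m_n-y^m_{n-1})$. Then $v^m-tw_n\to0$ and $\|w_n\|\to R$. Since $T_n$ is nonexpansive and fixes $0$,

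$$\Phi(y^m_{n+1},x_{n+1})\le\Phi(v^m,w_n)\to t^{p-1}R^p .$$

Now (17) and Lemma 1(i) give the assertion for $l+1$. In particular, $\Delta_m(y^m)\to0$.

Next, sum (10) for $u=x-y^m$, multiply by $\omega$, and add (15) for $y=y^m$ and $z=0$. The increments of $y^m$ are absorbed, because

$$\omega\|u_n-u_{n-1}\|^p\le2^{p-1}\big(\|x_n-x_{n-1}\|^p+\|y^m_n-y^m_{n-1}\|^p\big).$$

By homogeneity, $V_m(y^m)+\omega V_m(x-y^m)=t^{p-1}V_m(x)$. Thus, for all $N\ge m$,

$$V_{N+1}(y^m)+\omega V_{N+1}(x-y^m)\le t^{p-1}V_m(x)+C\Delta_m(y^m)^p+2^{p-1}\sum_{n\ge m}\gamma\|x_n-x_{n-1}\|^p .$$

The right side does not depend on $N$, and by (16) it tends to $t^{p-1}R^p$. Applying (9) to $\varphi_n=\Phi(y^m_n,x_n)$ gives

$$\limsup_{m\to\infty}\ \sup_{n\ge m}\Phi(y^m_n,x_n)\le t^{p-1}R^p .$$

Together with (17) and Lemma 1(i), this proves (18).

Now let $z\in F$. By (15) and (9),

$$\sup_{n\ge m}\|y^m_n-z\|^p\le\|tx_m-z\|^p+o(1)\quad\text{as }m\to\infty .$$

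With (18), this gives $\limsup_n\|tx_n-z\|\le\liminf_m\|tx_m-z\|$. Hence $\|tx_n-z\|$ converges for every $t\in(0,\frac12]$. We have

$$\langle x_n,j_p(z)\rangle=\frac{\|z\|^p-\|z-tx_n\|^p}{pt}+\frac{D(z-tx_n,z)}{pt}.$$

By Lemma 1(ii), the last term tends to $0$ as $t\to0$, uniformly in $n$. Therefore $\langle x_n,j_p(z)\rangle$ converges. Its limit is $0$, because $0$ is a weak cluster point. If $z$ is also a weak cluster point, the limit equals $\|z\|^p$, so $z=0$.

(iii) By (i) and Lemma 1(iii), every weak cluster point belongs to $F$. The conclusion follows from (ii) and reflexivity. □

We now return to problem (1).

**Theorem 2.** *Let $A:E\to E$ be $\alpha$-isa of order $q$, let $B$ be $m$-accretive, and suppose that $S=(A+B)^{-1}(0)\neq\emptyset$. Let $\{x_n\}$ be generated by (2), with $\theta_n\ge0$, $\lambda_n\le1$, $\inf_n\lambda_n>0$ and $\inf_nr_n>0$. With $r_0$ as in (6), assume that*

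$$\mu:=1-\frac{\sup_nr_n}{r_0}>0 .$$

*If $A=0$, take $\mu=1$ instead, with no upper bound on $r_n$. Then $\{x_n\}$ converges weakly to a point of $S$ in each of the following cases:*

(i) *$p\ge2$, the sequences $\{r_n\}$ and $\{\lambda_n\}$ are constant, and $\sup_n\theta_n\le\frac\mu{100}\sqrt{(\log p)/p}$;*

(ii) *$p\ge2$ and $\sup_n\theta_n\le\frac\mu{200}(\log p)/p$;*

(iii) *$1<p<2$ and $\sup_n\theta_n\le\frac\mu{200}(p-1)$.*

**Proof.** Put $T_n=(1-\lambda_n)I+\lambda_nT^{A,B}_{r_n}$. If $A\ne0$, then

$$I-r_nA=\Big(1-\frac{r_n}{r_0}\Big)I+\frac{r_n}{r_0}(I-r_0A),$$

so $T_n$ is $\mu$-firm by (6) and Lemma 3. If $A=0$, Lemma 3 shows that $T_n$ is $1$-firm. By Lemma 2, $F=S$.

Case (i) falls under (C2), and the other two cases fall under (C1). Let $r=\inf_nr_n$. By Lemma 2 and Theorem 1(i),

$$\|x_n-T_r^{A,B}x_n\|\le\frac2{\lambda_n}\|x_n-T_nx_n\|\to0 .$$

All weak cluster points of the bounded sequence $\{x_n\}$ therefore lie in $S$, by Lemma 1(iii). Theorem 1(ii) completes the proof. □

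**Remark 2.** The results and proofs relate to earlier work as follows.

1. For subspaces of $L_p$, Theorem 2 replaces condition (4) of [7] by a bound known in advance. It keeps the step-size range of [7] and admits $\lambda_n=1$.
2. Theorem 1 also covers the inertial Krasnoselskii–Mann iteration of any nonexpansive $R$ with a fixed point, since $(1-\lambda)I+\lambda R$ is $(1-\lambda)$-firm for $0<\lambda<1$. We claim no sharpness for relaxation parameters below $1$.
3. The function $V_n$ is an $L_p$ version of the energy in [1], with weights of the kind used in [5].
4. For $\theta=0$ and $\mu=1$, inequality (13) is the classical two-index estimate for resolvents; see Crandall and Liggett [15] and Kobayashi [16]. Here it is summed along diagonals to pay for the asymmetry of $D$.
5. Proving that $\|tx_n-z\|$ converges is Reich's route to weak convergence [10]. His argument relies on nonexpansiveness of the whole iteration. The estimate leading to (18) takes the place of that property.

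## 4. Examples Showing Sharpness

Cycles have been used to disprove convergence of momentum methods in Euclidean spaces [17,18]. We build one in the maximum norm and extend it to an operator by a one-sided form of McShane's formula [19].

**Theorem 3.** *Let $p\ge2$, $r>0$ and $25\sqrt{(\log p)/p}\le\theta<1$. There are $N\le50/\theta^2$ and a Lipschitz, strongly accretive, $m$-accretive operator $B:\ell_p^N\to\ell_p^N$ with a unique zero, for which (3) with $\theta_n\equiv\theta$ has a nonconstant periodic solution. Such an operator also exists on $L_p[0,1]$.*

**Proof.** By rescaling $B$, we may take $r=1$.

*Step 1: scalar profiles.* Choose an odd integer $P\in[8/\theta,10/\theta]$. Let $\rho$ be the $P$-periodic function on $\mathbb Z$ with

$$\rho(l)=\frac{l(P-l)}P,\qquad0\le l\le P .$$

This function is even. It is also subadditive. Indeed, for $0\le l,l'\le P$ with $l+l'\le P$, we have $\rho(l)+\rho(l')-\rho(l+l')=2ll'/P$. If $l+l'>P$, replace $l,l'$ by $P-l,P-l'$.

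For $1\le k\le(P-1)/2$, put

$$\beta_k=\rho(k+1)-\rho(k)=1-\frac{2k+1}P\ge0,\qquad g_k(l)=\min\{\rho(l),\ \rho(l+1)-\beta_k\}.$$

Subadditivity gives $|g_k(l)-g_k(l')|\le\rho(l-l')$. Moreover,

$$g_k(l)=\rho(l)\ \ (0\le l\le k),\qquad g_k(-1)=-\beta_k,\qquad g_k(-2)=\rho(1)-\beta_k .$$

In particular, $g_k(k-2)\le g_k(k-1)$. The numbers $e_l=g_k(k-l)-g_k(-l)$ therefore satisfy

$$e_0=\rho(k),\qquad e_1=\rho(k)-\frac2P,\qquad e_2\le e_1-\rho(1).$$

Hence

$$(1+\theta)e_1-\theta e_2-e_0\ge\theta\Big(1-\frac1P\Big)-\frac2P\ge\frac\theta2. \tag{19}$$

Let $\varepsilon=\theta/32$, and define $f_k=g_k+\varepsilon(\mathbf 1_{\{k\}}-\mathbf 1_{\{0\}})$ on $\mathbb Z/P\mathbb Z$. Replacing $g_k$ by $f_k$ changes each $e_l$ by at most $2\varepsilon$. The left side of (19) thus changes by at most $8\varepsilon$, and it remains at least $\theta/4$.

*Step 2: the cycle.* Index the coordinates by the pairs $i=(k,m)$ with $1\le k\le(P-1)/2$ and $m\in\mathbb Z/P\mathbb Z$. Their number is $N=P(P-1)/2\le50/\theta^2$. Define the $P$-periodic sequences

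$$x_n(k,m)=f_k(n-m),\qquad a_n=(1+\theta)x_{n-1}-\theta x_{n-2}-x_n .$$

Let $n\not\equiv n'\pmod P$ and $u=x_n-x_{n'}$. Exactly one coordinate $i=(k,m)$ has $\{m,m+k\}=\{n,n'\}$ modulo $P$. At that coordinate, $|u_i|=\rho(n-n')+2\varepsilon$. At every other coordinate, $|u_i|\le\rho(n-n')+\varepsilon$. Consequently,

$$0<\|u\|_\infty\le\frac P4+2\varepsilon\le\frac3\theta. \tag{20}$$

By Step 1, every coordinate $i$ satisfies one of the alternatives

$$\Big(u_i=\|u\|_\infty\ \text{ and }\ a_n(i)-a_{n'}(i)\ge\frac\theta4\Big)\qquad\text{or}\qquad u_i\le\|u\|_\infty-\varepsilon. \tag{21}$$

*Step 3: the operator.* Set

$$\kappa=\frac{\theta^2}{12},\qquad\eta=\frac{\theta^2}{200},\qquad L=\frac{1000}{\theta^2},\qquad c_n=a_n-\kappa x_n .$$

The functions

$$\psi_i(u)=L\max\{0,\ (1-\eta)\|u\|_\infty-u_i\}$$

are Lipschitz and subadditive. We claim that, for all $n,n'$ and $i$,

$$c_{n'}(i)\le c_n(i)+\psi_i(x_n-x_{n'}). \tag{22}$$

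This is trivial if $n\equiv n'$. Under the first alternative in (21), we have $c_n(i)-c_{n'}(i)\ge\theta/4-3\kappa/\theta=0$. Under the second,

$$\psi_i(u)\ge L(\varepsilon-3\eta/\theta)\ge L\varepsilon/2\ge15/\theta,$$

whereas (20) gives $\|c_n-c_{n'}\|_\infty\le(4+\kappa)\,3/\theta\le15/\theta$. This proves (22).

Define

$$G_i(y)=\min_n\{c_n(i)+\psi_i(x_n-y)\},\qquad By=\kappa y+G(y).$$

The operator $B$ is Lipschitz. By (22), $G(x_n)=c_n$, so $Bx_n=a_n$.

*Step 4: accretivity.* Let $x,y\in\mathbb R^N$ and $u=x-y$. Subadditivity gives $G_i(y)\le G_i(x)+\psi_i(u)$ and $G_i(x)\le G_i(y)+\psi_i(-u)$. Using the first inequality when $u_i>0$ and the second when $u_i<0$, we get

$$\big(G_i(x)-G_i(y)\big)|u_i|^{p-2}u_i\ge-L|u_i|^{p-1}\max\{0,(1-\eta)\|u\|_\infty-|u_i|\}\ge-L(1-\eta)^p\|u\|_\infty^p .$$

Therefore

$$\langle Bx-By,j_p(u)\rangle\ge\big(\kappa-NLe^{-\eta p}\big)\|u\|_p^p. \tag{23}$$

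The hypothesis gives $\theta^2\ge625(\log p)/p\ge400/p$. Thus

$$\frac{2NL}\kappa\le\frac{1.2\cdot10^6}{\theta^6}\le p^3\le e^{\eta p},$$

and the constant in (23) is at least $\kappa/2$.

So $B$ is strongly accretive. It is $m$-accretive because, by the contraction principle, $I+sB$ is onto for small $s>0$. Its resolvent is a strict contraction, so $B$ has a unique zero. The identity $Bx_{n+1}=a_{n+1}$ is exactly (3), and the periodic sequence $\{x_n\}$ is nonconstant by (20).

Finally, $L_p[0,1]$ is isometric to $L_p([0,1];\ell_p^N)$. On the latter space, let $B$ act pointwise. The Lipschitz bound and (23) are preserved by integration, and the constant functions $x_n$ form a cycle. □

**Corollary 1.** *The estimate (5) holds for all $p\ge2$, and $\Theta_p\ge(p-1)/200$ for $1<p<2$.*

**Proof.** The lower bounds are Theorem 2(i) and (iii) with $A=0$ and $\lambda_n=1$. The upper bound follows from Theorem 3 if it is less than $1$, and is trivial otherwise. □

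The zero mapping is $\alpha$-isa for every $\alpha$. Hence $\sqrt{(\log p)/p}$ is also the exact order for the unrelaxed forward–backward method with $p\ge2$, a constant step size and a fixed ratio $r/r_0<1$.

The last result shows that, for $p\ge2$, the order $(\log p)/p$ in (C1) cannot be improved in Theorem 1(i).

**Theorem 4.** *Let $p\ge2$ and $3(\log p)/p\le\theta<1$. There are linear, $1$-firm strict contractions $T_n$ of $\ell_p^2$, with $T_{n+2}=T_n$, such that*

$$x_{n+1}=T_n\big(x_n+\theta(x_n-x_{n-1})\big)$$

*has a nonconstant solution of period four.*

**Proof.** Define $\xi_0=1$, $\xi_1=1+\theta$ and $\xi_{n+2}=-\xi_n$. Put $x_n=(\xi_n,\xi_{n+1})$ and $w_n=x_n+\theta(x_n-x_{n-1})$. Direct calculation gives

$$\langle w_n-x_{n+1},j_p(x_{n+1})\rangle=\theta(1+\theta)^p-(2+\theta+\theta^2).$$

Since $(1+\theta)^p\ge2^{\theta p}\ge p^2$, the first term is at least $3p\log p>4$. The expression is therefore positive, and

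$$\chi:=\frac{\langle w_n,j_p(x_{n+1})\rangle}{\|x_{n+1}\|^p}>1 .$$

Define

$$T_nx=\frac{\langle x,j_p(x_{n+1})\rangle}{\langle w_n,j_p(x_{n+1})\rangle}\,x_{n+1}.$$

Then $T_nw_n=x_{n+1}$, $T_{n+2}=T_n$, and $\langle x,j_p(T_nx)\rangle=\chi\|T_nx\|^p$. The last identity shows that $T_n$ is $1$-firm and has norm at most $1/\chi$. □

## 5. Conclusions

The inertial proximal point and forward–backward methods admit a positive constant inertia in every $L_p$ with $1<p<\infty$. For $p\ge2$, a constant step size and no relaxation, the critical inertia has order $\sqrt{(\log p)/p}$. For arbitrary sequences of firmly nonexpansive mappings with a common fixed point, the critical order for asymptotic regularity is $(\log p)/p$.

Two cases are not settled here. We have no matching upper bound as $p\to1$. For one $m$-accretive operator with variable step sizes bounded away from zero and $p\ge2$, our results place the critical order between $(\log p)/p$ and its square root.
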